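\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\spn}{span}

\title{Multi-View Causal Discovery by Cross-View Regression:\\
Exact Identifiability and Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear causal model with Gaussian disturbances can become identifiable when it is observed through several correlated views. Beyond two variables, the existing theory offers only sufficient conditions. We give a necessary and sufficient one: second-order statistics identify the model exactly when each edge in the transitive reduction of the graph violates an explicit balance equation. The reason is that the orderings compatible with the data are those in which the regression of each view on each other view is triangular. This also gives an algorithm. For $p$ Gaussian variables, $m$ views and signal strength $\gamma$, it finds a causal ordering from $O(p+\gamma^{-2}\log(mp))$ samples, and we prove a matching lower bound. We further obtain exact conditions when the whole distribution is used, and when each view has its own hidden confounders. If the views need not share an ordering, a sufficient condition survives, but deciding identifiability becomes coNP-complete.
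\end{abstract}

\section{Introduction}

Causal discovery asks which variables act on which, using observational data. In a linear structural equation model, the covariance matrix cannot answer this question, because every ordering of the variables fits it perfectly. The classical remedy is to assume non-Gaussian disturbances \citep{shimizu2006}.

Another remedy is available when the system is recorded in several paired views, such as subjects who receive the same stimulus. Building on \citet{shimizu2012} and \citet{chen2024}, \citet{heurtebise2025} introduced the Linear Multi-View Acyclic Model (LiMVAM) for such data. Their main theorem states that second-order statistics (SOS) identify the model if a diversity condition on cross-view correlations holds along every edge. To our knowledge, their conditions are the most general ones proposed for this model. They do not say which models are identifiable, what ambiguity remains in the others, or how much data is needed.

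We answer these three questions, with the following results.
\begin{enumerate}
\item We prove a \emph{necessary and sufficient} condition for identifiability from SOS, and describe all equivalent models (Theorem~\ref{thm:main}). Only the edges of the transitive reduction matter, which in a complete graph are $p-1$ of the $p(p-1)/2$ edges. No faithfulness or genericity is assumed. The result also corrects the earlier theorem, which can fail when an edge is absent from some views.

\item We give a tuning-free \emph{algorithm} whose sample complexity is minimax optimal, up to a constant, in the number of variables, the number of views and the signal strength (Theorem~\ref{thm:sample}).

\item We find the exact condition for identifiability from the \emph{whole distribution}, for arbitrary disturbances of finite variance (Theorem~\ref{thm:law}).

\item We \emph{weaken the model assumptions}. With three or more positively correlated views, we obtain an exact condition under arbitrary view-specific confounding and measurement noise (Theorem~\ref{thm:conf}). Without a shared ordering, diversity still suffices, but the exact problem is coNP-complete (Theorem~\ref{thm:orders}).
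\end{enumerate}

\section{Background}

\paragraph{Orderings and irreducible edges}
Let $\cG$ be a directed acyclic graph (DAG) on $[p]=\{1,\dots,p\}$. We write $j\prec k$ if $j\ne k$ and a directed path leads from $j$ to $k$. A \emph{causal ordering} of a directed graph is a list of its vertices in which every edge points forward. An edge $j\to k$ of $\cG$ is \emph{irreducible} if no $l$ satisfies $j\prec l\prec k$. These edges form the transitive reduction. A longest path between two vertices uses only irreducible edges, so an ordering is causal as soon as these edges point forward.

A matrix $B$ is \emph{supported on} $\cG$ if $B_{kj}\neq0$ only for edges $j\to k$. Irreducible edges enter our results through one computation.

\begin{lemma}[Entries on irreducible edges]\label{lem:entry}
Let $B,B'$ be supported on a DAG $\cG$, let $\Delta$ be diagonal, and put $F=(I-B)^{-1}\Delta(I-B')$. Then $F_{kj}=0$ unless $j\preceq k$. For an irreducible edge $j\to k$,
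\[
F_{kj}=B_{kj}\Delta_{jj}-\Delta_{kk}B'_{kj}.
\]
\end{lemma}
\begin{proof}
Let $A=(I-B)^{-1}=\sum_{r\ge0}B^r$, so that $F_{kj}=\sum_l A_{kl}\Delta_{ll}(I-B')_{lj}$. A nonzero term requires $j\preceq l\preceq k$. For an irreducible edge this leaves $l\in\{j,k\}$, and we have $A_{kj}=B_{kj}$ and $A_{kk}=1$.
\end{proof}

\paragraph{Estimation by recursive residuals}
The single-view methods of \citet{shimizu2011} and \citet{hyvarinen2013} compare variables in pairs to find a root, regress it out, and repeat. \citet{heurtebise2025} use the same scheme for their SOS algorithms and for their identifiability proof. We will obtain all constraints on the ordering from a single round of regressions.

\section{The Multi-View Model and its Representations}\label{sec:model}

\paragraph{Model}
We observe centered random vectors $x^1,\dots,x^m\in\R^p$ such that
\begin{equation}\label{eq:model}
x^i=B^ix^i+e^i,\qquad i\in[m].
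\end{equation}
Each $e^i_j$ has finite positive variance. The union graph $\cG$ has an edge $j\to k$ when $B^i_{kj}\ne0$ for some $i$. The views share an ordering, which means that $\cG$ is acyclic. We write $e_j=(e_j^1,\dots,e_j^m)$ for the disturbances of variable $j$. In a LiMVAM, $e_1,\dots,e_p$ are mutually independent.\footnote{\citet{heurtebise2025} state independence within each view, and use independence of the whole vectors in their proofs (their Appendices B.1 and C.1). With the former alone, every ordering would fit Gaussian data.} Their covariance matrices may be singular. We put
\[
\Sigma^{ii'}=\E[x^i(x^{i'})^\top],\qquad
\omega_j^{ii'}=\E[e_j^ie_j^{i'}],\qquad
\beta_j^{ii'}=\omega_j^{ii'}/\omega_j^{i'i'} .
\]
With $A^i=(I-B^i)^{-1}$, we have
\begin{equation}\label{eq:cov}
\Sigma^{ii'}=A^i\diag(\omega_1^{ii'},\dots,\omega_p^{ii'})(A^{i'})^\top,
\end{equation}
so each $\Sigma^{ii}$ is invertible.

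\paragraph{Identifiability}
Fix the law of the data. A tuple $B=(B^1,\dots,B^m)$ with acyclic union graph defines disturbances $e^i=(I-B^i)x^i$. We call $B$ an \emph{SOS representation} if $e_1,\dots,e_p$ are pairwise uncorrelated, and an \emph{independent representation} if they are mutually independent. We say that $B$ is \emph{identifiable from SOS}, or \emph{from the distribution}, if it is the only representation of the corresponding kind. Every SOS representation is realized by a Gaussian LiMVAM with the same covariance. Identifiability from SOS thus means that all LiMVAMs with this covariance have the same coefficients.

For an ordering $\pi$, let row $k$ of $B^i(\pi)$ contain the population least-squares coefficients of $x_k^i$ on its predecessors in view $i$. If $\pi$ is a causal ordering of a representation $B$, then $e^i_k$ is uncorrelated with these predecessors, so
\begin{equation}\label{eq:Bpi}
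B=B(\pi).
\end{equation}
We call $\pi$ \emph{SOS-admissible} if $B(\pi)$ is an SOS representation, and \emph{fully admissible} if it is an independent representation.

\paragraph{The earlier condition}
Theorem~3 of \citet{heurtebise2025} asserts that $B$ and the partial order $\prec$ are identifiable under their Assumption~2. This assumption asks that for \emph{every} edge $j\to k$ there be views $i\neq i'$ with
\begin{equation}\label{eq:old}
\corr(x^i_j,x^i_k)\ne0
\qquad\text{and}\qquad
|\corr(e_j^i,e_j^{i'})|\ne|\corr(e_k^i,e_k^{i'})| .
\end{equation}

\section{Identifiability and Estimation by Cross-View Regression}

\subsection{Causal ordering from cross-view regressions}

The coefficient matrix of the regression of view $i$ on view $i'$ is
\[
M^{ii'}=\Sigma^{ii'}(\Sigma^{i'i'})^{-1}.
\]
Define the \emph{regression graph} $\cH$ on $[p]$ by drawing $j\to k$, for $j\ne k$, whenever $M^{ii'}_{kj}\neq0$ for some $i\ne i'$. This graph depends only on the covariance of the data.

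\begin{proposition}[All admissible orderings]\label{prop:H}
Let $x^1,\dots,x^m$ be any centered square-integrable vectors with invertible $\Sigma^{ii}$. An ordering is SOS-admissible if and only if it is a causal ordering of $\cH$. In particular, their covariance is that of a LiMVAM if and only if $\cH$ is acyclic.
\end{proposition}

The proof is in Appendix~\ref{app:H}. Under the model, \eqref{eq:cov} gives
\begin{equation}\label{eq:M}
M^{ii'}=(I-B^i)^{-1}\diag(\beta_1^{ii'},\dots,\beta_p^{ii'})(I-B^{i'}).
\end{equation}
Call an edge $j\to k$ of $\cG$ \emph{balanced} if
\begin{equation}\label{eq:balance}
B^i_{kj}\,\beta_j^{ii'}=\beta_k^{ii'}\,B^{i'}_{kj}\qquad\text{for all } i\ne i'.
\end{equation}
By Lemma~\ref{lem:entry}, every edge $j\to k$ of $\cH$ satisfies $j\prec k$, and an irreducible edge of $\cG$ is missing from $\cH$ exactly when it is balanced.

\subsection{Exact identifiability from second-order statistics}

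To \emph{reverse} an irreducible edge $j\to k$, take a causal ordering in which $j$ immediately precedes $k$, exchange them to get $\pi'$, and replace $B$ by $B(\pi')$. Lemma~\ref{lem:swap} shows that this is well defined. Our main result, proved in Appendix~\ref{app:main}, is the following.

\begin{theorem}[Exact identifiability from SOS]\label{thm:main}
Let $B$ be an SOS representation with union graph $\cG$. The following are equivalent:
\begin{enumerate}
\item[(i)] $B$ is identifiable from SOS;
\item[(ii)] all SOS representations have the same partial order $\prec$;
\item[(iii)] no irreducible edge of $\cG$ is balanced.
\end{enumerate}
When they hold, $\prec$ is the transitive closure of $\cH$. The SOS-admissible ordering is unique if and only if they hold and $\prec$ is total.

In all cases, the SOS representations are exactly the tuples obtained from $B$ by successively reversing an edge that is irreducible and balanced in the current tuple. At most $p(p-1)/2$ reversals are needed to reach any of them.
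\end{theorem}

For $p=2$, condition (iii) is equivalent to the bivariate condition of \citet[Appendix B.6]{heurtebise2025}. The theorem shows that a general graph has no further obstruction, whatever cancellations occur between paths, and that its other edges need no condition at all.

\begin{corollary}[Two sources of identifiability]\label{cor:two}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that each irreducible edge $j\to k$ has views $i\ne i'$ with $B^i_{kj}\ne0$ and $|\corr(e_j^i,e_j^{i'})|\ne|\corr(e_k^i,e_k^{i'})|$. Then $B$ is identifiable from SOS.
\item[(b)] Suppose that $e_1,\dots,e_p$ have the same covariance matrix, with no zero entry. Then $B$ is identifiable from SOS if and only if no irreducible edge has the same coefficient in all views.
\end{enumerate}
\end{corollary}

Part (a) implies the earlier theorem when $m=2$ or when all views have the same edges. In part (b), condition \eqref{eq:old} fails on every edge. Unconstrained source separation also fails there, since a common rotation of $e^1,\dots,e^m$ preserves their joint covariance.

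Part (a) uses $B^i_{kj}\neq0$ where \eqref{eq:old} uses a marginal correlation. This change is needed, because a common cause can create correlation in a view where the edge is absent. Appendix~\ref{app:counter} gives two different LiMVAMs that satisfy \eqref{eq:old} on every edge and have the same distribution.

\subsection{Algorithm and sample complexity}

To compare the entries of $M^{ii'}$ on a common scale, let $\rho^{ii'}_{kj}$ be the partial correlation of $x^i_k$ and $x^{i'}_j$ given the other variables of view $i'$. Explicitly,
\begin{equation}\label{eq:rho}
\rho^{ii'}_{kj}=
\frac{M^{ii'}_{kj}}
{\sqrt{(M^{ii'}_{kj})^2+[\Sigma^{ii}-M^{ii'}\Sigma^{i'i}]_{kk}\,[(\Sigma^{i'i'})^{-1}]_{jj}}},
\qquad
s_{jk}=\max_{i\ne i'}|\rho^{ii'}_{kj}|,
\end{equation}
with $0/0=0$. The \emph{score} $s_{jk}$ is positive exactly on the edges of $\cH$. So a model is identifiable from SOS exactly when all its irreducible edges have positive score. Let $\mathcal P(p,m,\gamma)$ be the class of Gaussian LiMVAMs in which these scores are at least $\gamma$.

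\begin{algorithm}[H]
\caption{Cross-view regression for LiMVAM}\label{alg}
\textbf{Input:} $n\ge p$ independent samples of $(x^1,\dots,x^m)$.
\begin{enumerate}
\item \emph{Scores.} Compute $\hat s_{jk}$ from \eqref{eq:rho}, using empirical second moments.
\item \emph{Ordering.} Start with $R=[p]$. Repeatedly remove from $R$ a variable $k$ that minimizes $\max_{j\in R\setminus\{k\}}\hat s_{jk}$, where an empty maximum is $0$. Let $\hat\pi$ be the order of removal.
\item \emph{Coefficients.} In each view, regress each variable on its predecessors in $\hat\pi$.
\end{enumerate}
\textbf{Output:} the ordering $\hat\pi$ and the coefficients $\hat B^1,\dots,\hat B^m$.
\end{algorithm}

The cost is $O(m^2p^2n)$, dominated by forming the empirical covariance. The bounds of \citet{heurtebise2025} are $O(m^2p^3n)$ for the ordering alone and $O(m^3p^3n)$ overall.

\begin{theorem}[Consistency and optimal sample complexity]\label{thm:sample}
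Let $p,m\ge2$.
\begin{enumerate}
\item[(a)] For any LiMVAM, identifiable or not, $\hat\pi$ is almost surely SOS-admissible for all large $n$.
\item[(b)] Let $\gamma,\delta\in(0,1)$. For every model in $\mathcal P(p,m,\gamma)$, $\hat\pi$ is a causal ordering of $\cG$ with probability at least $1-\delta$, provided that
\[
n\ \ge\ p+288\,\gamma^{-2}\log(8m^2p^2/\delta).
\]
\item[(c)] Let $0<\gamma\le1/12$. If any estimator returns a causal ordering of $\cG$ with probability at least $9/10$ for every model in $\mathcal P(p,m,\gamma)$, then
\[
n\ \ge\ \max\Big\{p-1,\ \frac{\log(mp)}{432\,\gamma^2}\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sample}. The minimax sample complexity is therefore of order $p+\gamma^{-2}\log(mp)$. The class places no separate bound on degrees, coefficients or condition numbers.

\section{Identifiability from the Whole Distribution}

Non-Gaussianity can orient an edge that SOS leave open. For a set $\alpha\subseteq[m]$ of views, say that $e_j$ is \emph{$\alpha$-Gaussian} if $(e^i_j)_{i\in\alpha}$ is Gaussian and independent of $(e^i_j)_{i\notin\alpha}$. This notion is due to \citet{anderson2014}; we allow the Gaussian vector to be degenerate. Call an edge $j\to k$ \emph{reversible} if it is irreducible and balanced, and both $e_j$ and $e_k$ are $\alpha$-Gaussian for $\alpha=\{i:B^i_{kj}\ne0\}$.

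\begin{theorem}[Exact identifiability from the distribution]\label{thm:law}
A LiMVAM is identifiable from the distribution if and only if it has no reversible edge. In all cases, the fully admissible orderings are the linear extensions of a partial order, and the independent representations are exactly the tuples obtained from $B$ by successively reversing reversible edges.
\end{theorem}

The proof is in Appendix~\ref{app:law}. Each irreducible edge can thus be oriented for its own reason: non-Gaussianity, imbalance, or dependence between the views that contain it and those that do not. The theorem also implies the identifiability of $B$ in the shared-disturbance model of \citet[Theorem~4]{heurtebise2025}, now against all competing LiMVAMs (Appendix~\ref{app:shared}).

\section{Weakening the Model Assumptions}

\paragraph{View-specific confounding}
Call a tuple $B$ with acyclic union graph a \emph{confounded representation} if $\E[e^i(e^{i'})^\top]$ is diagonal with positive diagonal entries for all $i\ne i'$. The covariance of $e^i$ itself is now arbitrary.

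This includes the shared-disturbance model $e^i=D^is+n^i$, with $D^i$ positive diagonal and $\E[ss^\top]=I$. The noises $n^i$ need only be uncorrelated with $s$ and with each other. Each may contain any number of hidden confounders. It may also absorb measurement noise $\eta^i$ on $x^i$, which adds $(I-B^i)\eta^i$ to $n^i$.

\begin{theorem}[Exact identifiability under view-specific confounding]\label{thm:conf}
Let $m\ge3$. A confounded representation $B$ fails to be the only one if and only if there are an irreducible edge $j\to k$ and a constant $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
B^i_{kj}B^{i'}_{kj}\,\omega_j^{ii'}=\kappa\,\omega_k^{ii'}\qquad\text{for all } i\ne i'.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:conf}, uses a third view as an instrument. For $e^i=D^is+n^i$, equation \eqref{eq:kappa} says that the rescaled coefficient $B^i_{kj}D^i_{jj}/D^i_{kk}$ is the same in all views.

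\paragraph{View-specific orderings}
We return to uncorrelated disturbances and drop the shared ordering. Call $B$ a \emph{multi-order representation} if the graph $\cG^i$ of each $B^i$ is acyclic and $e_1,\dots,e_p$ are pairwise uncorrelated, with entries of positive variance. The union graph may now have cycles.

\begin{theorem}[Identifiability without a shared ordering]\label{thm:orders}
\leavevmode
\begin{enumerate}
\item[(a)] Let $B$ be a multi-order representation and fix a view $i$. Suppose that each irreducible edge $j\to k$ of $\cG^i$ has a view $i'$ with $|\corr(e_j^i,e_j^{i'})|\ne|\corr(e_k^i,e_k^{i'})|$. Then all multi-order representations have the same $B^i$.
\item[(b)] Given rational coefficients and disturbance covariances of a multi-order representation, it is coNP-complete to decide whether it is the only one. This holds already for two Gaussian views with a positive definite joint covariance.
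\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:orders}. Unless $\mathrm P=\mathrm{NP}$, the shared ordering therefore cannot be dropped from Theorem~\ref{thm:main} while keeping a criterion that is exact and checkable in polynomial time.

\section{Discussion and Related Work}

\paragraph{Source separation}
Without acyclicity, \eqref{eq:cov} describes joint blind source separation, whose identifiability was studied by \citet{via2011} and \citet{anderson2014}. Their conditions concern all pairs of sources and do not involve the mixing coefficients. Corollary~\ref{cor:two}(b) shows that the causal problem behaves differently.

Multiplying one covariance by the inverse of another is a classical device. It underlies canonical correlation analysis \citep{hotelling1936}, second-order source separation \citep{tong1991} and three-view moment methods \citep{anandkumar2012}. Those methods use eigenvectors and need distinct eigenvalues. We use the zero pattern, which stays informative when eigenvalues coincide. Lemma~\ref{lem:split} is close in spirit to uniqueness results for independent subspace analysis \citep{theis2006}.

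\paragraph{Causal discovery}
Describing an equivalence class by edge reversals goes back to \citet{chickering1995}. \citet{hoyer2008} treated one view with both Gaussian and non-Gaussian disturbances, assuming faithfulness. \citet{heurtebise2025} also allow view-specific orderings, but only within their shared-disturbance model.

Other methods use unpaired data sets. \citet{rothenhausler2015} rely on shift interventions, and \citet{ouyang2026} on perfect interventions with known targets. \citet{xu2026} handle latent confounding when the coefficients are the same in all domains. In our setting the samples are paired, no intervention is made, and the coefficients vary freely.

\section{Conclusion}

The regressions of the views on one another determine every ordering compatible with a LiMVAM covariance. This reduces identifiability to one system of equations per irreducible edge, and gives an estimator with optimal sample complexity. The work is theoretical and reports no experiments. Our finite-sample bounds concern Gaussian data, with signal strength measured by \eqref{eq:rho}. Corresponding bounds for Theorems~\ref{thm:law} and~\ref{thm:conf} remain open.

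\begin{thebibliography}{99}\small
\bibitem[Anandkumar et~al.(2012)]{anandkumar2012}
A.~Anandkumar, D.~Hsu and S.~Kakade. A method of moments for mixture models and hidden Markov models. \emph{COLT}, 2012.
\bibitem[Anderson et~al.(2014)]{anderson2014}
M.~Anderson, G.-S.~Fu, R.~Phlypo and T.~Adal{\i}. Independent vector analysis: identification conditions and performance bounds. \emph{IEEE Trans. Signal Process.}, 62:4399--4410, 2014.
\bibitem[Birkhoff(1937)]{birkhoff1937}
G.~Birkhoff. Rings of sets. \emph{Duke Math. J.}, 3:443--454, 1937.
\bibitem[Chen et~al.(2024)]{chen2024}
W.~Chen, X.~Huang, Z.~Li, R.~Cai, Z.~Huang and Z.~Hao. Individual causal structure learning from population data. \emph{IJCAI}, 2024.
\bibitem[Chickering(1995)]{chickering1995}
D.~M.~Chickering. A transformational characterization of equivalent Bayesian network structures. \emph{UAI}, 1995.
\bibitem[Ghurye and Olkin(1962)]{ghurye1962}
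S.~G.~Ghurye and I.~Olkin. A characterization of the multivariate normal distribution. \emph{Ann. Math. Statist.}, 33:533--541, 1962.
\bibitem[Heurtebise et~al.(2025)]{heurtebise2025}
A.~Heurtebise, O.~Chehab, P.~Ablin, A.~Gramfort and A.~Hyv\"arinen. Multi-view causal discovery without non-Gaussianity: identifiability and algorithms. arXiv:2502.20115, 2025.
\bibitem[Hotelling(1936)]{hotelling1936}
H.~Hotelling. Relations between two sets of variates. \emph{Biometrika}, 28:321--377, 1936.
\bibitem[Hoyer et~al.(2008)]{hoyer2008}
P.~Hoyer, A.~Hyv\"arinen, R.~Scheines, P.~Spirtes, J.~Ramsey, G.~Lacerda and S.~Shimizu. Causal discovery of linear acyclic models with arbitrary distributions. \emph{UAI}, 2008.
\bibitem[Hyv\"arinen and Smith(2013)]{hyvarinen2013}
A.~Hyv\"arinen and S.~Smith. Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. \emph{JMLR}, 14:111--152, 2013.
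\bibitem[Ouyang et~al.(2026)]{ouyang2026}
N.~Ouyang, K.~Wang and A.~Seigal. Tensor-based second-order causal discovery. arXiv:2606.18074, 2026.
\bibitem[Rothenh\"ausler et~al.(2015)]{rothenhausler2015}
D.~Rothenh\"ausler, C.~Heinze, J.~Peters and N.~Meinshausen. backShift: learning causal cyclic graphs from unknown shift interventions. \emph{NeurIPS}, 2015.
\bibitem[Shimizu(2012)]{shimizu2012}
S.~Shimizu. Joint estimation of linear non-Gaussian acyclic models. \emph{Neurocomputing}, 81:104--107, 2012.
\bibitem[Shimizu et~al.(2006)]{shimizu2006}
S.~Shimizu, P.~Hoyer, A.~Hyv\"arinen and A.~Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{JMLR}, 7:2003--2030, 2006.
\bibitem[Shimizu et~al.(2011)]{shimizu2011}
S.~Shimizu et~al. DirectLiNGAM: a direct method for learning a linear non-Gaussian structural equation model. \emph{JMLR}, 12:1225--1248, 2011.
\bibitem[Theis(2006)]{theis2006}
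F.~Theis. Towards a general independent subspace analysis. \emph{NeurIPS}, 2006.
\bibitem[Tong et~al.(1991)]{tong1991}
L.~Tong, R.~Liu, V.~Soon and Y.-F.~Huang. Indeterminacy and identifiability of blind identification. \emph{IEEE Trans. Circuits Syst.}, 38:499--509, 1991.
\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[V\'ia et~al.(2011)]{via2011}
J.~V\'ia, M.~Anderson, X.-L.~Li and T.~Adal{\i}. Joint blind source separation from second-order statistics: necessary and sufficient identifiability conditions. \emph{ICASSP}, 2011.
\bibitem[Wainwright(2019)]{wainwright2019}
M.~Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\bibitem[Xu et~al.(2026)]{xu2026}
D.~Xu, A.~Hyv\"arinen and S.~Magliacane. Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134, 2026.
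\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

Appendix~\ref{app:sos} proves the results on SOS and gives the counterexample. Appendix~\ref{app:sample} proves the sample bounds. Appendix~\ref{app:law} treats arbitrary distributions. Appendices~\ref{app:conf} and~\ref{app:orders} treat view-specific confounding and view-specific orderings.

\section{Identifiability from SOS}\label{app:sos}

\subsection{Proof of Proposition~\ref{prop:H}}\label{app:H}

Relabel the variables so that $\pi=(1,\dots,p)$. Then $W^i=I-B^i(\pi)$ is lower triangular with unit diagonal. The residuals have cross-covariances $C^{ii'}=W^i\Sigma^{ii'}(W^{i'})^\top$. By construction, each $C^{ii}$ is diagonal and invertible. Moreover,
\[
W^iM^{ii'}(W^{i'})^{-1}=C^{ii'}(C^{i'i'})^{-1}.
\]
Hence $M^{ii'}$ is lower triangular if and only if $C^{ii'}$ is. So $\pi$ is a causal ordering of $\cH$ if and only if all $C^{ii'}$ are lower triangular. Since $C^{i'i}=(C^{ii'})^\top$, this holds if and only if all $C^{ii'}$ are diagonal, which is SOS-admissibility. \qed

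\subsection{Exchanging two consecutive variables}

\begin{lemma}\label{lem:swap}
Let $B$ be an SOS representation with union graph $\cG$.
\begin{enumerate}
\item[(a)] For each irreducible edge $j\to k$, some causal ordering of $\cG$ has $j$ immediately before $k$.
\item[(b)] Let $j$ be immediately before $k$ in a causal ordering $\pi$ of $\cG$, and let $\pi'$ exchange them. If $j\to k$ is not an edge, then $\pi'$ is a causal ordering of $\cG$. Otherwise the edge is irreducible, and $\pi'$ is SOS-admissible if and only if the edge is balanced.
\item[(c)] In the setting of (b), put $b_i=B^i_{kj}$. Passing from $B$ to $B(\pi')$ leaves $e_l$ unchanged for $l\ne j,k$. It replaces $e_k$ by $y$ and $e_j$ by $d$, where
\begin{equation}\label{eq:yd}
y^i=b_ie^i_j+e^i_k,\qquad d^i=e^i_j-c_iy^i,\qquad
c_i=\frac{b_i\omega_j^{ii}}{b_i^2\omega_j^{ii}+\omega_k^{ii}}.
\end{equation}
\end{enumerate}
\end{lemma}

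\begin{proof}
(a) Let $S=\{l:l\prec k,\ l\neq j\}$. By irreducibility, $S$ contains no descendant of $j$, so it is closed under taking ancestors. It also contains all ancestors of $j$. List $S$ in causal order, then $j$, then $k$, then the rest in causal order.

(b) The case without an edge is immediate. An edge between consecutive variables is irreducible. By Proposition~\ref{prop:H}, $\pi$ is a causal ordering of $\cH$. So $\pi'$ is one if and only if $j\to k$ is missing from $\cH$, that is, if and only if it is balanced.

(c) Variables other than $j,k$ keep their predecessors. Regressing $x^i_j$ and $x^i_k$ on the variables before $j$ in $\pi$ leaves $e^i_j$ and $y^i$. Regressing $e^i_j$ further on $y^i$ leaves $d^i$.
\end{proof}

The disturbances determine the coefficients, because $\Sigma^{ii}$ is invertible. By (c), a reversal therefore does not depend on the ordering used to perform it. We will also need a standard fact.

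\begin{lemma}\label{lem:path}
Any two linear extensions of a partial order on $[p]$ are joined by at most $p(p-1)/2$ exchanges of consecutive elements, passing only through linear extensions.
\end{lemma}
\begin{proof}
If $\pi\neq\pi^*$, some consecutive pair of $\pi$ appears in the opposite order in $\pi^*$. This pair is incomparable, so exchanging it gives a linear extension. The exchange reduces by one the number of pairs on which the orderings disagree.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:two}}\label{app:main}

\paragraph{The equivalences}
Clearly (i) implies (ii). If (iii) fails on an edge $j\to k$, Lemma~\ref{lem:swap} gives an SOS-admissible ordering with $k$ before $j$. In the corresponding representation $j\not\prec k$, so (ii) fails.

Now assume (iii). Then $\cH$ contains all irreducible edges of $\cG$, and each edge $j\to k$ of $\cH$ satisfies $j\prec k$. So $\cH$ and $\cG$ have the same transitive closure. By Proposition~\ref{prop:H}, the SOS-admissible orderings are the causal orderings of $\cG$. By \eqref{eq:Bpi} they all give $B$, which proves (i).

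A unique admissible ordering implies (i), and a DAG has a unique causal ordering if and only if $\prec$ is total. This proves the statement on uniqueness of the ordering.

\paragraph{The equivalence class}
By Lemma~\ref{lem:swap}(b), reversing a balanced irreducible edge yields an SOS representation. Conversely, let $B^*$ be an SOS representation. By Proposition~\ref{prop:H} and Lemma~\ref{lem:path}, causal orderings of $B$ and $B^*$ are joined by at most $p(p-1)/2$ exchanges through SOS-admissible orderings. Apply Lemma~\ref{lem:swap}(b) to the current representation at each step. The step either leaves it unchanged or reverses a balanced irreducible edge. \qed

\paragraph{The corollary}
Applying \eqref{eq:balance} to $(i,i')$ and then to $(i',i)$ gives
\begin{equation}\label{eq:twice}
B^i_{kj}\,\beta_j^{ii'}\beta_j^{i'i}
=\beta_k^{ii'}B^{i'}_{kj}\,\beta_j^{i'i}
=\beta_k^{ii'}\beta_k^{i'i}\,B^i_{kj}.
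\end{equation}
Since $\beta_j^{ii'}\beta_j^{i'i}=\corr(e^i_j,e^{i'}_j)^2$, the hypothesis of (a) excludes balance. In (b) we have $\beta_j^{ii'}=\beta_k^{ii'}\neq0$, so \eqref{eq:balance} reads $B^i_{kj}=B^{i'}_{kj}$. \qed

\subsection{A counterexample to the sufficiency of condition \eqref{eq:old}}\label{app:counter}

Take $p=m=3$ and jointly Gaussian disturbances of unit variance. Let
\[
\omega_1^{ii'}=\tfrac12\quad(i\ne i'),\qquad \omega_2^{12}=\tfrac13,\qquad \omega_3^{12}=\tfrac14,
\]
and let $e^3_2$ and $e^3_3$ be independent of each other and of all other disturbances. Put $x^i_1=e^i_1$ and $x^i_2=x^i_1+e^i_2$ in all views, and
\[
x^i_3=x^i_1+e^i_3\quad(i=1,2),\qquad x^3_3=x^3_1+x^3_2+e^3_3 .
\]
All pairs of variables are correlated in view~1, and $\frac12,\frac13,\frac14$ are distinct. So \eqref{eq:old} holds for every pair of variables, with $(i,i')=(1,2)$. However, view~3 also satisfies
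\[
x^3_3=2x^3_1+(e^3_2+e^3_3),\qquad x^3_2=\tfrac12x^3_3+\tfrac12(e^3_2-e^3_3).
\]
The two new disturbances are independent of each other and of the remaining ones. Keeping views 1 and 2 unchanged gives a second LiMVAM for the same data, with shared ordering $(1,3,2)$. Both models satisfy \eqref{eq:old} on every edge, and in both $\prec$ is total. As Theorem~\ref{thm:main} predicts, the irreducible edge $2\to3$ of the first model is balanced.

\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

\subsection{Consistency and upper bound}

\paragraph{Part (a)}
Formula \eqref{eq:rho} is continuous in the second moments wherever its denominator is nonzero. The denominator vanishes only if $x^i_k$ is almost surely a linear function of $(x^{i'}_l)_{l\ne j}$, and then the empirical value is also $0/0$. By the law of large numbers, $\hat s_{jk}\to s_{jk}$ almost surely.

Since $\cH$ is acyclic, every nonempty $R$ contains a variable with no $\cH$-parent in $R$. The criterion in Step~2 tends to zero for such variables and to a positive limit for the others. There are finitely many sets $R$, so $\hat\pi$ is eventually a causal ordering of $\cH$. Proposition~\ref{prop:H} concludes.

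\paragraph{Part (b)}
Fix $i\ne i'$ and $j\ne k$. Let $X$ and $Y$ be the population residuals of $x^i_k$ and $x^{i'}_j$ on $(x^{i'}_l)_{l\ne j}$. They are jointly Gaussian and independent of these $p-1$ regressors. The empirical residuals are the projections of the samples of $X$ and $Y$ onto the orthogonal complement of the regressor samples. This complement has dimension $N=n-p+1$ almost surely. By rotation invariance, $\hat\rho=\hat\rho^{ii'}_{kj}$ is distributed as the uncentered empirical correlation of $N$ independent copies $(X_t,Y_t)$.

If $X=0$, then $\hat\rho=\rho=0$. Otherwise scale $X$ and $Y$ to unit variance, and put $\epsilon=\gamma/6$. We use the bound $\Pr(|\chi^2_N/N-1|\ge\epsilon)\le2e^{-N\epsilon^2/8}$, valid for $\epsilon\in(0,1)$ \citep[Chapter~2]{wainwright2019}. Outside an event of probability $8e^{-N\epsilon^2/8}$, the sums of squares of $X$, $Y$, $X+Y$ and $X-Y$ are all within a factor $1\pm\epsilon$ of their means. Polarization then gives $|N^{-1}\sum_tX_tY_t-\rho|\le\epsilon$, and therefore
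\[
|\hat\rho-\rho|\le\frac{2\epsilon}{1-\epsilon}\le0.4\gamma .
\]
By a union bound, $|\hat s_{jk}-s_{jk}|\le0.4\gamma$ for all $j\ne k$, except with probability $8m^2p^2e^{-N\gamma^2/288}\le\delta$.

On this event, suppose that the set of removed variables is closed under taking ancestors. A variable with no ancestor in $R$ has criterion at most $0.4\gamma$, and such a variable exists. If $k\in R$ has an ancestor in $R$, a path of irreducible edges leads from that ancestor to $k$, and it stays in $R$. Its last edge makes the criterion of $k$ at least $0.6\gamma$. So Step~2 removes a variable with no ancestor in $R$, and induction completes the proof.

\subsection{Lower bound}

\paragraph{Step 1: a two-variable block}
Put $b=3\gamma\le1/4$ and $K=\lfloor m/2\rfloor$. Under $P_0$, let $(u^i,v^i)_{i\in[m]}$ be centered Gaussian with unit variances. Let $\corr(u^{2h-1},u^{2h})=1/2$ for $h\in[K]$, and let all other correlations vanish. Obtain $P_h^+$ by replacing $v^{2h}$ with $v^{2h}+bu^{2h}$. Obtain $P_h^-$ by replacing $u^{2h}$ with $u^{2h}+bv^{2h}$. These are LiMVAMs with graphs $u\to v$ and $v\to u$. Under $P_h^+$ and $P_h^-$ respectively,
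\[
\corr(v^{2h},u^{2h-1}\mid v^{2h-1})=\frac{b}{2\sqrt{1+b^2}},\qquad
\corr(u^{2h-1},v^{2h}\mid u^{2h})=\frac{-b}{\sqrt{3+4b^2}} .
\]
In both cases the score of the edge exceeds $b/3=\gamma$.

Let $L_h^\pm=dP_h^\pm/dP_0$. Conditionally on the cause, this is the likelihood ratio of a Gaussian mean shift. With $\xi$ standard Gaussian, $\lambda_+=1$ and $\lambda_-=4/3$, it follows that
\begin{equation}\label{eq:chi}
\E_0(L^\pm_h)^2=\E\, e^{\lambda_\pm b^2\xi^2}=(1-2\lambda_\pm b^2)^{-1/2}\le e^{2b^2}.
\end{equation}

\paragraph{Step 2: testing the direction}
Let $Q^\pm=K^{-1}\sum_h(P_h^\pm)^{\otimes n}$. The Bayes error for a uniformly random sign is $\varepsilon=\frac12\int\min(dQ^+,dQ^-)$. We bound it in two ways.

First, the triangle inequality for the Hellinger distance, the bound $(\sqrt L-1)^2\le(L-1)^2$ and \eqref{eq:chi} give
\[
\int\sqrt{dP_h^+dP_h^-}\ \ge\ 1-2(e^{2b^2}-1)\ \ge\ 1-5b^2\ \ge\ e^{-10b^2}.
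\]
Le Cam's inequality states that $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ \citep[Chapter~2]{tsybakov2009}. Applying it for each $h$ and using concavity of the minimum, we get
\begin{equation}\label{eq:e1}
\varepsilon\ge\tfrac14e^{-20nb^2}.
\end{equation}
Second, likelihood ratios with different $h$ are independent under $P_0$. Hence $\chi^2(Q^\pm\|P_0^{\otimes n})\le(e^{2nb^2}-1)/K$. Total variation is at most $\frac12\sqrt{\chi^2}$, so
\begin{equation}\label{eq:e2}
1-2\varepsilon=\mathrm{TV}(Q^+,Q^-)\le\sqrt{(e^{2nb^2}-1)/K}.
\end{equation}

\paragraph{Step 3: the logarithmic term}
Take $q=\lfloor p/2\rfloor$ independent blocks, and add an isolated variable if $p$ is odd. Draw the sign and the index $h$ of each block independently and uniformly. The blocks do not affect one another's scores, so all these models lie in $\mathcal P(p,m,\gamma)$.

A causal ordering reveals all $q$ signs. The posterior factorizes over blocks, so the average success probability of any estimator is at most $(1-\varepsilon)^q\le e^{-q\varepsilon}$. Success probability $9/10$ thus forces $\varepsilon\le1/(9q)$. Then \eqref{eq:e1} and \eqref{eq:e2} give
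\[
e^{20nb^2}\ge\frac{9q}{4}\ge\sqrt p,
\qquad
e^{2nb^2}\ge1+\frac K2\ge1+\frac{m-1}{4}\ge m^{1/4}.
\]
Hence $\log(mp)\le48nb^2=432n\gamma^2$.

\paragraph{Step 4: the linear term}
Suppose that $n\le p-2$. Take one block $P_1^\pm$ with a uniformly random sign. Add $p-2$ root variables $z\sim\mathcal N(0,I)$, independent of the block and identical in all views. Add $g^\top z$ to $u^2$ and $\tilde g^\top z$ to $v^2$, where $g,\tilde g\in\R^{p-2}$.

The score of the edge between $u$ and $v$ is unchanged, since it conditions on $z$. The partial correlation of $u^2$ and $z_l$ given the rest of view~1 is $g_l/\sqrt{g_l^2+w}$ with $0<w\le1+b^2$, and likewise for $v^2$. So the model lies in $\mathcal P(p,m,\gamma)$ whenever all entries of $g,\tilde g$ have modulus at least $1$. Draw these entries independently from $\mathcal N(0,\tau^2)$. The model then lies in the class with probability tending to $1$ as $\tau\to\infty$.

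Couple the two signs by using the same sample from $P_0$ and the same $n\times(p-2)$ sample matrix $Z$ of $z$. All data other than the samples of $u^2$ and $v^2$ then agree. Conditionally on the coupled quantities, these two samples are independent Gaussian vectors with covariance $\tau^2ZZ^\top$. Only their means depend on the sign, and the means do not depend on $\tau$. As $n\le p-2$, the matrix $ZZ^\top$ is almost surely invertible, so the conditional total variation tends to $0$. By dominated convergence, so does the total variation between the two laws of the data. The average success probability is then at most $\frac12+o(1)$, a contradiction. \qed

\medskip
The singular joint covariance in Step~4 is inessential. After fixing $\tau$, add independent Gaussian noise of small variance to the copies of $z$ outside view~2. This cannot increase the total variation. The partial correlations used above vary continuously and exceed $\gamma$ strictly in modulus, so the same contradiction follows.

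\section{Identifiability from the Distribution}\label{app:law}

\subsection{A lemma on independent subspaces}

Let $X$ be a random vector in $\R^N$ with characteristic function $\phi$. Identify a linear form $t^\top X$ with its coefficient vector $t$, and fix any inner product on these vectors. Say that a subspace $U$ \emph{splits} if $\phi(t+w)=\phi(t)\phi(w)$ for all $t\in U$ and $w\in U^\perp$. Equivalently, the forms in $U$ are jointly independent of those in $U^\perp$.

\begin{lemma}\label{lem:split}
If $U$ and $U'$ split, then so do $U\cap U'$ and $U+U'$.
\end{lemma}
\begin{proof}
We use von Neumann's alternating projections. Let $\Pi,\Pi'$ be the orthogonal projections onto $U,U'$. Both preserve $(U\cap U')^\perp$. On that subspace $\Pi'\Pi$ has norm less than $1$, since $\|\Pi'\Pi w\|=\|w\|$ forces $w\in U\cap U'$.

Take $t\in U\cap U'$ and $w_0\perp U\cap U'$. Define $w_1,w_2,\dots$ by applying $\Pi$ and $\Pi'$ alternately, so that $w_r\to0$. The identity
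\[
t+w_r=(t+w_{r+1})+(w_r-w_{r+1})
\]
is the orthogonal decomposition with respect to $U$ or $U'$. By induction,
\[
\phi(t+w_0)=\phi(t+w_r)\prod_{l<r}\phi(w_l-w_{l+1}).
\]
The same identity holds with $t=0$, with the same product. Hence $\phi(t+w_0)\phi(w_r)=\phi(t+w_r)\phi(w_0)$. Letting $r\to\infty$ shows that $U\cap U'$ splits. Finally, splitting is preserved by orthogonal complements, and $U+U'=(U^\perp\cap U'^\perp)^\perp$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

\paragraph{Step 1: admissible orderings are linear extensions}
Take $X=(x^1,\dots,x^m)$, with the inner product $\langle t,w\rangle=\sum_i(t^i)^\top\Sigma^{ii}w^i$. For $S\subseteq[p]$, let $V_S$ consist of the forms that involve only variables in $S$. Then $V_{S\cap T}=V_S\cap V_T$ and $V_{S\cup T}=V_S+V_T$. By Lemma~\ref{lem:split}, the family $\mathcal F=\{S:V_S\text{ splits}\}$ is closed under unions and intersections.

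Let $S$ be an initial segment of an ordering $\pi$. The residuals under $B(\pi)$ of the variables in $S$ span $V_S$, and those of the other variables span $V_S^\perp$. A sequence of random vectors is mutually independent if and only if each initial segment is independent of the rest. So $\pi$ is fully admissible if and only if all its initial segments lie in $\mathcal F$.

Following \citet{birkhoff1937}, write $j\trianglelefteq k$ if every member of $\mathcal F$ containing $k$ contains $j$. This relation is reflexive and transitive. It is antisymmetric because a fully admissible ordering exists. Members of $\mathcal F$ are downward closed. Conversely, a downward closed set $S$ equals $\bigcup_{k\in S}\bigcap\{T\in\mathcal F:k\in T\}$, so it lies in $\mathcal F$. The fully admissible orderings are therefore the linear extensions of $\trianglelefteq$.

\paragraph{Step 2: one exchange}
Let $B$ be an independent representation, and let $\pi,\pi'$ be as in Lemma~\ref{lem:swap}(b), with $j\to k$ an edge. We claim that $\pi'$ is fully admissible if and only if the edge is reversible.

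Write $u=e_j$, $v=e_k$ and $\alpha=\{i:b_i\neq0\}$. Superscripts $\alpha$ and $\alpha^c$ denote subvectors. The pair $(y,d)$ in \eqref{eq:yd} is a function of $(u,v)$, so $\pi'$ is fully admissible if and only if $y$ and $d$ are independent. For $i\notin\alpha$ we have $y^i=v^i$ and $d^i=u^i$. For $i\in\alpha$, the numbers $b_i$, $c_i$ and $1-b_ic_i$ are all nonzero.

Suppose that the edge is reversible. Then $(u^\alpha,v^\alpha)$ is Gaussian, and $(u^\alpha,v^\alpha)$, $u^{\alpha^c}$, $v^{\alpha^c}$ are mutually independent. By balance and Lemma~\ref{lem:swap}(b), the jointly Gaussian vectors $y^\alpha$ and $d^\alpha$ are uncorrelated. So $y^\alpha,d^\alpha,u^{\alpha^c},v^{\alpha^c}$ are mutually independent, and $y$ is independent of $d$.

Conversely, suppose that $y$ and $d$ are independent. The edge is balanced by Lemma~\ref{lem:swap}(b). Apply Lemma~\ref{lem:split} to $X=(u,v)$, again using the sum of within-view covariances as inner product. The subspaces $U=\spn\{u^i\}$ and $U'=\spn\{d^i\}$ have orthogonal complements $\spn\{v^i\}$ and $\spn\{y^i\}$, so all four split. Intersecting them view by view gives
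\[
U\cap U'=\spn\{u^i:i\notin\alpha\},\qquad
U^\perp\cap U'^\perp=\spn\{v^i:i\notin\alpha\}.
\]
Both intersections split. Hence $u^{\alpha^c}$ is independent of $u^\alpha$, and $v^{\alpha^c}$ is independent of $v^\alpha$.

For Gaussianity we use the theorem of \citet{ghurye1962}. It states that if $X_1,X_2$ are independent random vectors in $\R^r$, the $r\times r$ matrices $F_1,F_2,G_1,G_2$ are invertible, and $F_1X_1+F_2X_2$ is independent of $G_1X_1+G_2X_2$, then $X_1$ and $X_2$ are Gaussian, possibly degenerate. It applies to
\[
y^\alpha=\diag(b_i)\,u^\alpha+v^\alpha,\qquad
d^\alpha=\diag(1-b_ic_i)\,u^\alpha-\diag(c_i)\,v^\alpha .
\]
So $u$ and $v$ are $\alpha$-Gaussian, which proves the claim.

\paragraph{Step 3: conclusion}
By Lemma~\ref{lem:swap}(a) and Step~2, reversing a reversible edge gives an independent representation. It differs from $B$, since it lacks that edge. Conversely, by Step~1 and Lemma~\ref{lem:path}, every independent representation is reached from $B$ by exchanges through fully admissible orderings. By Lemma~\ref{lem:swap}(b) and Step~2, each exchange leaves the current representation unchanged or reverses a reversible edge. If $B$ has no reversible edge, the representation never changes. \qed

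\subsection{Shared disturbances}\label{app:shared}

In the shared-disturbance model of \citet{heurtebise2025}, $e^i_j=D^i_{jj}s_j+n^i_j$ with $D^i_{jj}>0$. All $s_j$ and $n^i_j$ are independent, the $s_j$ have unit variance, and the $n^i_j$ are Gaussian. Put $\nu^i_j=\operatorname{var}(n^i_j)/(D^i_{jj})^2$. Their Assumption~5 says that if $s_j$ and $s_k$ are both Gaussian, with $j\ne k$, then $m\ge3$ and $\nu^i_j\ne\nu^i_k$ for some $i$.

Suppose that $j\to k$ is reversible. Then $s_j$ and $s_k$ are Gaussian, as one sees by dividing characteristic functions. All the $\beta$'s are nonzero, so balance forces $B^i_{kj}\neq0$ in every view. By \eqref{eq:twice},
\[
(1+\nu_j^i)(1+\nu_j^{i'})=(1+\nu_k^i)(1+\nu_k^{i'})\qquad\text{for all } i\neq i'.
\]
For $m\ge3$ this gives $\nu^i_j=\nu^i_k$ for all $i$. Their assumption therefore excludes reversible edges.

\section{Proof of Theorem~\ref{thm:conf}}\label{app:conf}

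\paragraph{Non-uniqueness implies \eqref{eq:kappa}}
Equation \eqref{eq:cov} still holds for $i\ne i'$, and these matrices are invertible. For distinct views $i,i',l$, define
\[
F^{ii'l}=\Sigma^{il}(\Sigma^{i'l})^{-1}
=(I-B^i)^{-1}\diag\big(\omega_1^{il}/\omega_1^{i'l},\dots,\omega_p^{il}/\omega_p^{i'l}\big)(I-B^{i'}).
\]
These matrices depend only on the data. By Lemma~\ref{lem:entry}, they are lower triangular in any causal ordering of any confounded representation.

Suppose that every irreducible edge $j\to k$ of $\cG$ has $F^{ii'l}_{kj}\ne0$ for some triple. Then a causal ordering of any confounded representation $\tilde B$ is also one of $\cG$. In this ordering, \eqref{eq:cov} for $B$ and for $\tilde B$ gives two LDU factorizations of the invertible matrix $\Sigma^{ii'}$, with unit triangular factors. Such a factorization is unique, so $\tilde B=B$.

Hence, if $B$ is not unique, some irreducible edge has $F^{ii'l}_{kj}=0$ for all triples. Put $b_i=B^i_{kj}$ and $q^{il}=\omega_j^{il}/\omega_k^{il}>0$. Lemma~\ref{lem:entry} gives
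\[
b_iq^{il}=b_{i'}q^{i'l}\qquad\text{for all distinct } i,i',l.
\]
Since $m\geq3$ and some $b_i$ is nonzero, all $b_i$ are nonzero and have the same sign. Multiplying by $b_l$ shows that the symmetric quantity $b_ib_lq^{il}$ agrees on any two pairs of views that intersect. It is therefore a constant $\kappa>0$, which is \eqref{eq:kappa}.

\paragraph{Equation \eqref{eq:kappa} implies non-uniqueness}
Equation \eqref{eq:kappa} forces every $b_i$ to be nonzero. Choose a causal ordering with $j$ immediately before $k$; the proof of Lemma~\ref{lem:swap}(a) uses only the graph. Define
\[
y^i=b_ie^i_j+e^i_k,\qquad d^i=e^i_j-c_iy^i,\qquad c_i=\frac{\kappa}{(1+\kappa)b_i}.
\]
Up to linear combinations of the variables of view $i$ that precede $j$, we have $y^i=x^i_k$ and $d^i=x^i_j-c_ix^i_k$. Replacing $(e_k,e_j)$ by $(y,d)$ thus gives a system \eqref{eq:model} in which $k$ precedes $j$. For $i\ne i'$, equation \eqref{eq:kappa} yields
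\[
\E[y^iy^{i'}]=(1+\kappa)\omega_k^{ii'},\qquad
\E[d^iy^{i'}]=b_{i'}\omega_j^{ii'}-\frac{\kappa\,\omega_k^{ii'}}{b_i}=0,\qquad
\E[d^id^{i'}]=\frac{\omega_j^{ii'}}{1+\kappa}.
\]
Cross-view covariances with the other disturbances remain zero. This is a confounded representation without the edge $j\to k$. \qed

\section{Proof of Theorem~\ref{thm:orders}}\label{app:orders}

\subsection{The sufficient condition}

Equation \eqref{eq:M} does not use the shared ordering. It gives
\begin{equation}\label{eq:round}
M^{ii'}M^{i'i}=(I-B^i)^{-1}\diag\big(\corr(e^i_l,e^{i'}_l)^2\big)_{l\in[p]}(I-B^i).
\end{equation}
By Lemma~\ref{lem:entry}, this matrix is lower triangular in any causal ordering $\pi^i$ of view $i$ in any multi-order representation $\tilde B$. By the same lemma and the hypothesis, each irreducible edge of $\cG^i$ gives a nonzero entry for some $i'$. So $\pi^i$ is a causal ordering of $\cG^i$, and $\tilde B^i=B^i(\pi^i)=B^i$. \qed

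\subsection{coNP-completeness}

A second representation is certified by one ordering per view. Its coefficients and disturbance covariances can be computed from these orderings in polynomial time. So the problem is in coNP. For hardness, we turn a 3-CNF formula into a representation that is unique exactly when the formula is unsatisfiable.

\paragraph{Step 1: good sets}
For each clause, form a \emph{group} with one element per literal occurrence and one extra \emph{dummy} element. Let $O$ be the disjoint union of the groups. Two elements \emph{conflict} if they are complementary literals, or if exactly one of them is a dummy. Call $T\subseteq O$ \emph{good} if it meets every group and contains no conflicting pair.

The set $T_0$ of all dummies is good. Any other good set contains a literal, hence no dummy, and so yields a satisfying assignment. Conversely, the true occurrences under a satisfying assignment form a good set. Thus $T_0$ is the only good set if and only if the formula is unsatisfiable.

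\paragraph{Step 2: graphs}
Create two variables $a_o,b_o$ for each $o\in O$. Order each group cyclically, with successor map $\sigma$. Define three graphs:
\begin{itemize}
\item $\cK^1$ has the edges $b_o\to a_{\sigma(o)}$;
\item $\cK^2$ has the edges $a_o\to b_{o'}$, for all ordered conflicting pairs $(o,o')$;
\item $\cL_T$, for $T\subseteq O$, has $b_o\to a_o$ for $o\in T$ and $a_o\to b_o$ for $o\notin T$.
\end{itemize}
In $\cK^1\cup\cL_T$, an edge leaves $a_o$ only if $o\notin T$, and the only continuation is then $a_o\to b_o\to a_{\sigma(o)}$. So this graph has a cycle exactly when $T$ misses a group.

In $\cK^2\cup\cL_T$, an edge leaves $b_o$ only if $o\in T$. Any cycle therefore contains $b_o\to a_o\to b_{o'}$ with conflicting $o,o'\in T$. Conversely, such a pair gives a cycle of length four. Hence $T$ is good if and only if both $\cK^1\cup\cL_T$ and $\cK^2\cup\cL_T$ are acyclic.

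\paragraph{Step 3: the distribution}
Let $C$ be block diagonal, with the block $C_0=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ on each pair $(a_o,b_o)$. Give the elements of $O$ distinct values $r_o\in\{1,\dots,|O|\}/(|O|+1)$. Let $\Delta$ be diagonal, with entry $r_o$ at both $a_o$ and $b_o$. Take centered jointly Gaussian vectors $z^1,z^2$, each with covariance $C$, and with cross-covariance $\Delta C$. Their joint covariance is positive definite.

Let $N^i_{kj}=1$ if $j\to k$ is an edge of $\cK^i$, and $N^i_{kj}=0$ otherwise. Put $x^i=(I+N^i)z^i$. The graph $\cK^i$ has no directed path of length two. So all its edges are irreducible, and $I+N^i=(I-N^i)^{-1}$. For $\{i,i'\}=\{1,2\}$, we get $M^{ii'}=(I-N^i)^{-1}\Delta(I-N^{i'})$ and
\[
M^{ii'}M^{i'i}=(I-N^i)^{-1}\Delta^2(I-N^i).
\]
Every edge of $\cK^i$ joins different pairs, so it gives a nonzero entry of this matrix by Lemma~\ref{lem:entry}. By \eqref{eq:round}, the ordering $\pi^i$ of view $i$ in any multi-order representation must be a causal ordering of $\cK^i$.

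\paragraph{Step 4: representations correspond to good sets}
Let $\pi^i$ be a causal ordering of $\cK^i$, for $i=1,2$. Then $I+N^i$ is unit lower triangular in $\pi^i$, so $x^i$ and $z^i$ have the same successive regression residuals. On the pair $(a,b)=(a_o,b_o)$, these residuals are
\[
(e^i_a,e^i_b)=
\begin{cases}
(z^i_a,\ z^i_b-z^i_a/2)&\text{if $a$ precedes $b$ in $\pi^i$},\\
(z^i_a-z^i_b/2,\ z^i_b)&\text{otherwise.}
\end{cases}
\]
Residuals of different pairs are uncorrelated. If the two views order a pair in the same way, then $e_a$ and $e_b$ are uncorrelated, because the cross-covariance $r_oC_0$ is proportional to $C_0$. If they order it differently, then $e^i_a=z^i_a$ in one view and $e^{i'}_b=z^{i'}_b$ in the other, and their covariance is $r_o\neq0$.

So $(\pi^1,\pi^2)$ gives a representation exactly when, for a common $T$, each $\pi^i$ is a causal ordering of $\cK^i\cup\cL_T$. By Step~2, such orderings exist exactly when $T$ is good. The residuals, and hence the coefficients, depend only on $T$ and differ for different $T$. Multi-order representations are therefore in bijection with good sets. The representation for $T_0$ has rational parameters computable in polynomial time. By Step~1, it is unique if and only if the formula is unsatisfiable. \qed

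\end{document}
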